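# A Short Proof of the Mean-Square Tracking Bound for Stochastic Approximation With Randomized Differences

Claude

*Autonomous unpublished manuscript*

***Abstract*— Granichin, Gurevich and Vakhitov bounded the mean-squared error of a constant-step algorithm with randomized differences that tracks a drifting minimum. Their setting is a functional that is strongly convex about its minimum and has a Lipschitz gradient, with moment bounds on drift and noise and a small enough step. We derive their bound from one identity and the triangle inequality, with constants no larger than theirs. Two hypotheses are first repaired: one needs an absolute value, the other additional conditioning. The finite-time bound holds at even times, with the exponent counting iterations. The published asymptotic bound holds at all times in dimension $d\ge2$, and at even times for $d=1$. The probability assertion of the original theorem is false, and we give a counterexample and a replacement.**

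## I. INTRODUCTION

Stochastic approximation began with the root-finding procedure of Robbins and Monro [1] and the minimization procedure of Kiefer and Wolfowitz [2]. With a constant step such recursions keep adapting, so they can follow a minimum that moves.

Random perturbation of all coordinates at once [3], [4], [5], [6] reduces the cost of an iteration to one or two measurements. It also makes it unnecessary for the observation noise to be centered. Granichin, Gurevich and Vakhitov [7] applied such an algorithm to tracking. Their Theorem 4.1, the subject of this note, asserts an explicit asymptotic bound on the mean-squared error, a finite-time bound, and a probability bound uniform in time.

The same school has related results in [8], [9], [10], and Zhu [11] studies tracking with non-decaying gains more broadly. Cutler, Drusvyatskiy and Harchaoui [12] treat drift with unbiased gradients, up to absolute constants. Akhavan, Pontil and Tsybakov [13] treat randomized differences under adversarial noise, using separate lemmas for the bias and the second moment. Neither of these two results yields the bound of [7]. We could not consult the full texts of [8]–[10], so our comparison of proofs is with [7], [12] and [13].

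The proof in [7] estimates the linear and quadratic parts of the update separately. It bounds every mixed product of gradient, function change and noise, and then solves a nonlinear recursion by optimizing a free parameter. We instead set the Taylor remainder aside and compute the mean square of what is left exactly. The products of the gradient with the function change and with the noise vanish by symmetry. One tangent-line inequality then makes the recursion linear.

The theorem of [7] is not true as printed, so we state what is obtained. Under conditions (A)–(H) below, which repair two hypotheses of [7], and under the same step-size restriction:

- The finite-time bound holds with the published constants at time $2n$, with exponent $n$. This is the case that the proof in [7] addresses. The printed indexing is false.
- The published asymptotic bound holds at all times if $d\ge2$. For $d=1$ we obtain it at even times, and at odd times only with an additional drift term.
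- The probability bound is false. It becomes true on a finite horizon once a missing term is restored.

Sections II and III fix the model and the algorithm. Section IV states the results and Section V gives the counterexamples. The proofs are in the appendix.

## II. PROBLEM STATEMENT

At time $n$ the functional to be minimized is

$$f(x,n)=E_wF(x,w,n),\qquad x\in\mathbf R^d,$$

where $E_w$ is the average over a random parameter $w$. The minimum point is $\theta_n$. If the drift is random, $F(\cdot,\cdot,n)$ depends on chance through $\theta_0,\dots,\theta_n$.

A query at a point $x_n$ returns

$$y_n=F(x_n,w_n,n)+v_n, \tag{1}$$

where $w_n$ has the law of $w$ and $v_n$ is the observation noise. The task is to estimate $\theta_n$ from these values.

## III. ALGORITHM

Let $\Delta_n\in\mathbf R^d$ have independent components equal to $\pm1/\sqrt d$ with equal probabilities. We use only that

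$$\|\Delta_n\|=1,\qquad E\Delta_n=0,\qquad E\Delta_n\Delta_n^T=I/d. \tag{2}$$

For $\alpha,\beta>0$ and an initial estimate $\hat\theta_0$, the algorithm of [7], a variant of that in [6], is

$$\begin{cases}x_{2n-1}=\hat\theta_{2n-1}=\hat\theta_{2n-2},\qquad x_{2n}=\hat\theta_{2n-2}+\beta\Delta_n,\\[2pt] \hat\theta_{2n}=\hat\theta_{2n-2}-\dfrac\alpha\beta\,\Delta_n\,(y_{2n}-y_{2n-1}).\end{cases} \tag{3}$$

One iteration takes two time steps. We write $V_n=\|\hat\theta_{2n}-\theta_{2n}\|^2$ for the squared error after $n$ iterations, and assume $EV_0<\infty$.

## IV. STABILIZATION OF ESTIMATES

**Definition.** The estimation errors have *upper bound* $L$ if $\limsup_{n\to\infty}(E\|\hat\theta_n-\theta_n\|^2)^{1/2}\le L$.

Let $E_n$ be the expectation given $\theta_0,\dots,\theta_n,\hat\theta_0,\dots,\hat\theta_n$. Let $\bar E_n$ be the expectation given these variables together with $\theta_{n+1},\theta_{n+2}$. All constants below are nonnegative, and $\mu,M>0$. The conditions are required for all $x$, $w$ and $n$.

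**(A)** $\langle\nabla f(x,n),x-\theta_n\rangle\ge\mu\|x-\theta_n\|^2$.

**(B)** $\nabla F(\cdot,w,n)$ is Lipschitz with constant $M$.

**(C)** $\nabla f(x,n)=E_w\nabla F(x,w,n)$. This is what the local domination condition of [7] provides.

**(D)** $E_w\|\nabla F(\theta_n,w,n)\|\le F_1$ and $E_w\|\nabla F(\theta_n,w,n)\|^2\le F_2$.

**(E)** The increments $\xi_n=\theta_n-\theta_{n-1}$ satisfy

$$\|E_{n-1}\xi_n\|\le A_0,\quad E_{n-1}\|\xi_n\|\le A_1,\quad E_{n-1}\|\xi_n\|^2\le A_2,\quad E_{n-2}\langle\xi_n,\xi_{n-1}\rangle\le A_3.$$

**(F)** With $G_n(x)=F(x,w_{2n},2n)-F(x,w_{2n-1},2n-1)$ and $s=\|x-\theta_{2n-1}\|$,

$$\bar E_{2n-2}|G_n(x)|\le C_1^1s+C_1^0,\qquad \bar E_{2n-2}G_n(x)^2\le C_2^2s^2+C_2^1s+C_2^0.$$

**(G)** Put $u_n=v_{2n}-v_{2n-1}$. Given $w_{2n-1},w_{2n}$ and the variables conditioned on in $\bar E_{2n-2}$, the mean of $|u_n|$ is at most $\sigma_1$ and the mean of $u_n^2$ is at most $\sigma_2$. Any noise with $|u_n|\le\sigma_1$ qualifies, with $\sigma_2=\sigma_1^2$.

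**(H)** $\Delta_n$ is independent of the collection $\hat\theta_0$, $\Delta_1,\dots,\Delta_{n-1}$, $(\theta_j,w_j,v_j)_{j\le2n}$. The sample $w_{2n}$ is independent of the variables conditioned on in $\bar E_{2n-2}$.

These conditions differ from the printed ones in three ways.

1) The absolute value in (F) is absent from [7]. Example 2 shows that it is needed.

2) For random noise, [7] does not condition on $w_{2n-1},w_{2n}$, although its proof multiplies the expectations of $u_n$ and $G_n$. Example 3 shows that this conditioning cannot simply be dropped. If the moments in (G) are bounded only under $E_{2n-1}$, as in [7], Theorem 4.1 still holds after $C_2^0,C_2^1,C_2^2,\sigma_2$ are doubled (see the appendix).

3) We have made explicit the signs of the constants, the averaging in (D), the norm in (E) and the independence in (H). A deterministic drift with $\|\xi_n\|\le A$ is covered by $A_0=A_1=A$, $A_2=A_3=A^2$.

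Our proof produces the constants

$$\begin{aligned}
K_*&=\frac{M^2}{d}+\frac{C_2^2}{\beta^2},\\
H_*&=\beta M^2+\frac{2MF_1}{d}+MC_1^1+\frac{C_2^1+2\sigma_1C_1^1}{\beta^2},\\
\Lambda_*&=\frac{\beta^2M^2}{4}+\beta MF_1+\frac{F_2}{d}+M(C_1^0+\sigma_1)+\frac{C_2^0+2\sigma_1C_1^0+\sigma_2}{\beta^2}.
\end{aligned}$$

The *published triple* of [7] is at least as large in each entry:

$$\begin{aligned}
K_2&=K_*+(1-\tfrac1d)M^2+2MC_1^1/\beta,\\
H_2&=H_*+2(1-\tfrac1d)MF_1+2\big(M(\sigma_1+C_1^0)+C_1^1F_1\big)/\beta,\\
L_2&=\Lambda_*+(1-\tfrac1d)F_2+2F_1(C_1^0+\sigma_1)/\beta.
\end{aligned}$$

Here the undefined symbol $C_1$ of [7] is read as $C_1^1$. For a triple $(K,H,\Lambda)$ put

$$\begin{aligned}
k&=1-2\alpha\mu/d+\alpha^2K,\qquad h=\alpha\beta M+\alpha^2H+4A_0k,\\
l&=\alpha^2\Lambda+2A_1(\alpha\beta M+\alpha^2H)+2(A_2+A_3)k.
\end{aligned}$$

When $0\le k<1$, let $L$ be the positive root of $(1-k)L^2=hL+l$, that is,

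$$L=\frac{h}{2(1-k)}\left(1+\sqrt{1+\frac{4l(1-k)}{h^2}}\right),\qquad\text{and put}\quad q=k+\frac h{2L}.$$

For the published triple, $k,h,l,L$ are exactly those of [7]. The number $\epsilon$ of [7] equals $h/L$, so $q=k+\epsilon/2$.

**Theorem 4.1.** Assume (A)–(H). Let $K\ge K_*$, $H\ge H_*$, $\Lambda\ge\Lambda_*$ and $k<1$. *Then* $k\ge0$, $0<q<1$, and

$$E\|\hat\theta_{2n}-\theta_{2n}\|^2\le q^nE\|\hat\theta_0-\theta_0\|^2+(1-q^n)L^2\qquad(n\ge0). \tag{4}$$

The theorem applies in particular to the published triple. The starred triple permits larger steps: if $C_1^1=C_2^2=0$, it allows $\alpha<2\mu/M^2$ in place of $\alpha<2\mu/(dM^2)$.

Odd times are not treated in the proof in [7]. For $d\ge2$ the gap between $K_*$ and $K_2$ pays for the extra step of drift.

**Corollary 4.2.** Assume the conditions of Theorem 4.1. *Then*

$$\limsup_{n\to\infty}E\|\hat\theta_{2n+1}-\theta_{2n+1}\|^2\le L^2+2A_0L+A_2. \tag{5}$$

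If $d\ge2$ and $L$ is computed from the published triple, the errors have upper bound $L$ over all times.

The last assertion of the theorem in [7] is that, with probability at least $1-EV_0/\lambda$, the squared error stays below $L^2+q^n(V_0+\lambda)$ for all $n$. Example 1 refutes it. The following holds instead.

**Corollary 4.3.** Assume the conditions of Theorem 4.1, and let $\lambda_n>0$ be numbers with $\lambda_n\ge q\lambda_{n-1}$. *Then* for $N\le\infty$,

$$P\{V_n>\lambda_n\text{ for some }n\le N\}\le\frac{EV_0}{\lambda_0}+(1-q)L^2\sum_{n=1}^N\frac1{\lambda_n}. \tag{6}$$

In particular, for $\lambda>0$ and finite $N$,

$$P\{V_n\le L^2+q^n\lambda\text{ for all }n\le N\}\ge1-\frac{EV_0+L^2(q^{-N}-1)}{\lambda}. \tag{7}$$

The term of order $L^2q^{-N}$ is the one lost in [7] when the horizon is sent to infinity.

## V. EXAMPLES

In all three examples $d=1$, $\alpha=1/4$, $\beta=1$, $\mu=M=1$ and $\theta_n=0$. Constants not mentioned are zero, and $L$ is computed from the published triple, so $k=9/16$. The function $F$ is $x^2/2$ plus a term not depending on $x$. Hence $X_n=\hat\theta_{2n}$ satisfies

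$$X_n=\tfrac34X_{n-1}-\tfrac14\Delta_n\big(\tfrac12+G_n+u_n\big). \tag{8}$$

**Example 1 (the probability bound and the exponent).** Take $F=x^2/2$, $v_{2n-1}=0$ and $v_{2n}=3/2$. Conditions (A)–(H), and their printed versions, hold with $\sigma_1=3/2$, $\sigma_2=9/4$. We get $h=1/2$, $l=1/4$ and $L=(4+2\sqrt{11})/7\approx1.52$.

Here $X_n=\frac34X_{n-1}-\frac12\Delta_n$. Almost surely $\{\Delta_n\}$ contains arbitrarily long constant runs, so $\limsup|X_n|=2>L$. The event in the last assertion of [7] forces $\limsup|X_n|\le L$, and therefore has probability zero. For $X_0=0$ its asserted probability is one.

Also $EX_1^2\ge\frac9{16}X_0^2$ for deterministic $X_0$, whereas $L>4/3$ gives $q<3/4$. For large $X_0$, the error at time $2$ thus exceeds $q^2X_0^2+L^2$. The exponent cannot count time steps, as it does in the printed statement.

**Example 2 (the absolute value in (F)).** Take $F=x^2/2-cn$ and $u_n=-c$ with $c>0$, so that $G_n=-c$. Without the absolute value one may choose $C_1^0=0$, $\sigma_1=c$ and $C_2^0=\sigma_2=c^2$. As $c\to\infty$, this gives $L/c\to(1+\sqrt{15})/7<0.70$. By (8), however, $\lim_n(EX_n^2)^{1/2}=|2c-\frac12|/\sqrt7$, and $2/\sqrt7>0.75$.

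**Example 3 (the conditioning in (G)).** Take $F=x^2/2+w$ and $v_n=w_n$. Let the $w_n$ be independent, equal to $\pm S$ with probability $1/(4S)$ each, and zero otherwise. Then $u_n=G_n$. Conditioning only on the past would allow $C_1^0=\sigma_1=1$ and $C_2^0=\sigma_2=S$. This gives $L^2=2S/7+O(\sqrt S)$ as $S\to\infty$, while (8) gives $\lim_nEX_n^2=(4S+\frac14)/7$.

## VI. CONCLUSION

Under (A)–(H) and $k<1$, the mean-square bound of [7] follows from one exact average over the perturbation, the triangle inequality and a tangent line. The argument also lowers the constants, which extends the published asymptotic bound to odd times when $d\ge2$. We have neither proved nor refuted that extension for $d=1$, where (5) is the best we obtain. The small-step expansion in Theorem 4.2 of [7] is not considered here.

## VII. ACKNOWLEDGEMENTS

The conditions, the form of $L$ and the two-step drift estimate come from [7]. Our tangent inequality is the Young inequality used there, taken directly at its best parameter. Moment computations for random directions are standard in derivative-free optimization [13], [14]. Separating a bias by the triangle inequality is also a familiar device; compare [11]. The stopping argument for Corollary 4.3 is the classical one for stochastic Lyapunov functions [15].

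## VIII. APPENDIX

*Lemma 1.* Fix $e,g\in\mathbf R^d$, $\nu\in\mathbf R$ and $b\ge0$. Let $\Delta$ satisfy (2), and let $\rho$ be any random variable with $|\rho|\le b$. Then

$$\begin{aligned}E\|e-\alpha(\langle g,\Delta\rangle+\nu+\rho)\Delta\|^2\le{}&\|e\|^2-\frac{2\alpha}d\langle e,g\rangle+2\alpha b\|e\|\\&+\alpha^2\Big(\frac{\|g\|^2}d+\nu^2+2b\|g\|+2b|\nu|+b^2\Big).\end{aligned}$$

*Proof.* For $z=e-\alpha(\langle g,\Delta\rangle+\nu)\Delta$, the relations (2) give the identity

$$E\|z\|^2=\|e\|^2-\frac{2\alpha}d\langle e,g\rangle+\alpha^2\Big(\frac{\|g\|^2}d+\nu^2\Big).$$

The quantity to be bounded is at most $E(\|z\|+\alpha b)^2$. In its cross term use $\|z\|\le\|e\|+\alpha\|g\|+\alpha|\nu|$. □

*Proof of Theorem 4.1.* Fix $n\ge1$ and put

$$x=\hat\theta_{2n-2},\quad e=x-\theta_{2n},\quad g=\nabla F(x,w_{2n},2n),\quad \nu=\frac{G_n(x)+u_n}\beta,\quad b=\frac{\beta M}2.$$

By (1) and (B), $(y_{2n}-y_{2n-1})/\beta=\langle g,\Delta_n\rangle+\nu+\rho$ with $|\rho|\le b$. By (3) and (H), Lemma 1 therefore bounds the average of $V_n$ over $\Delta_n$.

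Write $t=\|e\|$, $s=\|x-\theta_{2n-1}\|$ and $\bar E=\bar E_{2n-2}$. Conditions (A)–(D) and (H), with $\|g\|\le Mt+\|\nabla F(\theta_{2n},w_{2n},2n)\|$, give

$$\bar E\langle e,g\rangle\ge\mu t^2,\qquad \bar E\|g\|\le Mt+F_1,\qquad \bar E\|g\|^2\le M^2t^2+2MF_1t+F_2.$$

Applying (G) and then (F) gives

$$\beta\bar E|\nu|\le C_1^1s+C_1^0+\sigma_1,\qquad \beta^2\bar E\nu^2\le C_2^2s^2+C_2^1s+C_2^0+2\sigma_1(C_1^1s+C_1^0)+\sigma_2.$$

Substituting into Lemma 1, we obtain

$$\begin{aligned}\bar EV_n\le{}&\Big(1-\frac{2\alpha\mu}d+\frac{\alpha^2M^2}d\Big)t^2+\frac{\alpha^2C_2^2}{\beta^2}s^2+\Big(\alpha\beta M+\alpha^2\beta M^2+\frac{2\alpha^2MF_1}d\Big)t\\&+\alpha^2\Big(MC_1^1+\frac{C_2^1+2\sigma_1C_1^1}{\beta^2}\Big)s+\alpha^2\Lambda_*.\end{aligned}\tag{9}$$

Since $\nabla f(\theta_n,n)=0$, conditions (A)–(C) imply $\mu\le M$. The coefficient of $t^2$ is thus at least $1-1/d+(1-\alpha M)^2/d\ge0$. So all coefficients in (9) are nonnegative. The quadratic ones sum to at most $k$, and the linear ones to at most $\alpha\beta M+\alpha^2H$.

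Let $r=\|x-\theta_{2n-2}\|$, so that $r^2=V_{n-1}$. The vectors defining $s$ and $t$ are obtained from $x-\theta_{2n-2}$ by subtracting $\xi_{2n-1}$ and $\xi_{2n-1}+\xi_{2n}$, respectively. By (E), under $E_{2n-2}$ each of $s,t$ has mean at most $r+2A_1$ and second moment at most $r^2+4A_0r+2A_2+2A_3$. Hence (9) gives

$$E_{2n-2}V_n\le kr^2+hr+l.$$

Finally, $r\le(r^2+L^2)/(2L)$. The equation for $L$ reads $hL/2+l=(1-q)L^2$, which shows that $q<1$ and that

$$E_{2n-2}V_n\le qV_{n-1}+(1-q)L^2. \tag{10}$$

Taking expectations and iterating proves (4). □

For the variant in note 2, use $\beta^2\nu^2\le2G_n(x)^2+2u_n^2$. The noise then enters only through $|u_n|$ and $u_n^2$ with constant coefficients, and these terms can be averaged under $E_{2n-2}$.

*Proof of Corollary 4.2.* Since $\hat\theta_{2n+1}=\hat\theta_{2n}$, condition (E) gives

$$E\|\hat\theta_{2n+1}-\theta_{2n+1}\|^2\le EV_n+2A_0(EV_n)^{1/2}+A_2,$$

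and (5) follows from (4).

Now let $d\ge2$. Let $k,h,l,L$ belong to the published triple and $k_*,h_*,l_*,L_*$ to the starred one. Then $k_*\le k$, $h_*\le h$ and $l_*\le l$, so $L_*\le L$ and

$$(1-k_*)L_*^2\le hL+l=(1-k)L^2.$$

Also $(1-k)L^2=hL+l\ge2k(2A_0L+A_2)$. Thus (5), applied to the starred triple, bounds the upper limit at odd times by

$$L_*^2+2A_0L+A_2\le\Big(\frac{1-k}{1-k_*}+\frac{1-k}{2k}\Big)L^2.$$

Put $a=\alpha M$. From $d\ge2$, $\mu\le M$ and $K_2\ge M^2$ we get $0<1-k\le a(1-a)$. In particular $k\ge1-a>0$. Moreover $k-k_*\ge a^2/2$. Therefore

$$\frac{1-k}{1-k_*}\le\frac{1-a}{1-a/2}\le1-\frac a2,\qquad \frac{1-k}{2k}\le\frac a2,$$

and the upper limit at odd times is at most $L^2$. Even times are covered by (4). □

*Proof of Corollary 4.3.* Put $U_n=V_n/\lambda_n$ and $c_n=(1-q)L^2/\lambda_n$. By (10), $E_{2n-2}U_n\le U_{n-1}+c_n$. Let $\tau$ be the first $n$ with $U_n>1$. The event $\{\tau\ge n\}$ is determined at time $2n-2$, so for finite $N$,

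$$P\{\tau\le N\}\le EU_{\tau\wedge N}=EU_0+\sum_{n=1}^NE\big[\mathbf 1_{\{\tau\ge n\}}(U_n-U_{n-1})\big]\le EU_0+\sum_{n=1}^Nc_n.$$

This is (6), and $N=\infty$ follows by passing to the limit. For (7), take $\lambda_n=L^2+q^n\lambda\ge q^n\lambda$ and use $(1-q)\sum_{n=1}^Nq^{-n}=q^{-N}-1$. □
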